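# Gradient Descent Selects the Right Solution: Convergence of the Hermite Neural Solver for Time-Fractional Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural solvers for time-fractional equations must discretize the Caputo derivative. The Hermite Neural Solver (HNS) of Hou, Ma, Ying and Li uses Hermite interpolation of odd degree $p$ and has truncation error $O(\tau^{p+1-\alpha})$. However, it imposes only one equation for every $(p+1)/2$ unknowns. We first show that for $p\ge3$ these equations say nothing about the interior nodal values: any smooth function with the correct initial and boundary data can be interpolated by a network with zero loss. We then prove that training supplies the missing equations. For semilinear problems with smooth solutions and shallow $\mathrm{ReLU}^\kappa$ networks of polynomial width, plain gradient descent converges to a network with zero loss and $L^2$ error $O(\tau^{p+1-\alpha})$. No regularization, early stopping or good initial guess is needed. We also identify the leading term of the error, which is independent of the network and shows that the order is exact. The result holds in every dimension for linear equations and in dimension at most $2p-1$ for semilinear equations.

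## 1. Introduction

Time-fractional partial differential equations describe transport and relaxation in media with memory. Their numerical solution is difficult because the derivative depends on the whole past and solutions are often singular at the initial time [1]. The convergence of a classical scheme is proved by combining a truncation error bound with a stability estimate.

Physics-informed neural networks (PINNs) [2] were extended to these equations by Pang et al. [3], who placed the L1 formula in the loss. Hou et al. [4] observed that a network provides time derivatives as well as values, and replaced linear interpolation by Hermite interpolation. They bounded the truncation error of the resulting HNS and reported large gains in accuracy. They added no equations for the new derivative unknowns, and suggested that the optimization takes care of them [4, Remark 2].

Existing theory does not justify this suggestion. Jin, Rao and Zhou [5] proved convergence of loss minimizers for linear subdiffusion when the scheme has discrete maximal regularity. Their result needs little smoothness, but it gives no rate and does not treat training. Overparameterization arguments show that the training loss tends to zero [6], also for nonlocal linear constraints [7]. Nießen and Müller [8] analyzed projected gradient descent. Sirignano, Spiliopoulos and Cohen [9] proved convergence to the solution of semilinear PDEs as width and training time tend to infinity. Kernel methods obtain stability by oversampling [10], or select a solution by minimizing a norm explicitly [11].

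For the HNS, a stability estimate of the usual kind is false, and zero loss does not imply accuracy. Can the optimizer alone find an accurate solution among all those with zero loss? In this paper we prove that it does. Our contributions are the following.

- For every $p\ge3$, the nodal slopes alone can absorb any residual. Hence the global minimizers of the loss include networks with arbitrary nodal values (Theorem 1).
- Gradient descent on the unregularized, generally nonconvex loss converges to a global minimizer with error of order $p+1-\alpha$. The leading error term is computed (Theorem 2, the main result).
- For linear equations, the fully trained network also converges when the solution has a $t^\alpha$ singularity (Theorem 3).
- For polynomially many steps, convergence holds in every dimension without regularity assumptions on the solution. This includes the activation and trial function used in [4] (Theorem 4).

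## 2. Preliminaries

### 2.1. Time-Fractional Partial Differential Equation

Let $\Omega=(0,1)^d$, $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, $b\in\mathbb R^d$ and $0<\alpha<1$. We consider

$$\partial_t^\alpha u-\Delta u+b\cdot\nabla u+g(x,t,u)=0\ \text{ in }Q,\qquad u=B\ \text{ on }\Sigma,\qquad u(\cdot,0)=I. \tag{1}$$

**Definition 1.** Let $J^\beta y(t)=\Gamma(\beta)^{-1}\int_0^t(t-t')^{\beta-1}y(t')\,dt'$. The Caputo derivative is $\partial_t^\alpha y=J^{1-\alpha}y'$.

We assume $I\in C^\infty(\overline\Omega)$, $B\in C(\overline\Sigma)$, $g\in C(\overline Q\times\mathbb R)$ and

$$g_u\in C^\infty(\overline Q\times\mathbb R),\qquad |g_u|+|g_{uu}|\le\Lambda .$$

There is no sign or smallness condition. The source term is included in $g$, and we call (1) *linear* if $g_{uu}=0$. Subtracting $I$ from the solution and the trial functions preserves these assumptions and the loss, so we take $I=0$. Problem (1) has a unique very weak solution in $L^2(Q)$ (Lemma 2). We write $\|\cdot\|$ for the $L^2(Q)$ norm.

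### 2.2. Hermite Interpolation

Let $p=2r-1$, $\tau=T/N\le1$ and $t_n=n\tau$.

**Definition 2.** The interpolant $H_py$ is the piecewise polynomial of degree $p$ that matches $y,y',\dots,y^{(r-1)}$ at $t_0,\dots,t_N$. The Hermite approximation of the Caputo derivative is

$$D_\tau^\alpha y(t_n)=(\partial_t^\alpha H_py)(t_n). \tag{2}$$

With $c_\alpha=\alpha/\Gamma(1-\alpha)$, integration by parts gives

$$\partial_t^\alpha y(t_n)-D_\tau^\alpha y(t_n)=-c_\alpha\int_0^{t_n}(y-H_py)(t)\,(t_n-t)^{-1-\alpha}\,dt. \tag{3}$$

Let $y\in C^{p+1}[0,T]$. On $[t_{j-1},t_j]$ the interpolation error is $y^{(p+1)}(\xi)(t-t_{j-1})^r(t-t_j)^r/(p+1)!$ for some $\xi$ in that interval. Hence (3) is $O(\tau^{p+1-\alpha})$ uniformly in $n$, which is [4, Theorem 2]. Substituting $t=t_n-\tau\lambda$ and using dominated convergence gives more. If $\tau\to0$ and $t_n\to t>0$, then

$$\frac{\partial_t^\alpha y(t_n)-D_\tau^\alpha y(t_n)}{\tau^{p+1-\alpha}}\to C_{p,\alpha}\,y^{(p+1)}(t),\qquad C_{p,\alpha}=\frac{(-1)^{r+1}c_\alpha}{(p+1)!}\int_0^\infty\frac{\{\lambda\}^r(1-\{\lambda\})^r}{\lambda^{1+\alpha}}\,d\lambda\ne0, \tag{4}$$

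where $\{\lambda\}$ is the fractional part of $\lambda$.

## 3. Methodology

### 3.1. The Hermite Neural Solver and Its Training

**Network.** With $\tilde x=(x,t,1)$ and $\theta=(a,W)$, $W=(w_1,\dots,w_m)$, let

$$f_\theta=m^{-1/2}\sum_{i=1}^m a_i\,\sigma(w_i\cdot\tilde x),\qquad U_\theta=\mathcal Tf_\theta. \tag{5}$$

The map $\mathcal T$ enforces the initial condition. It is either $\mathcal T_0f=f-f(\cdot,0)$ or, as in [4], $\mathcal T_1f=tf$. Initially $a=0$, and the weights $w_i^0$ are independent with law $\pi$. We consider two choices.

- **(N1)** $\sigma(y)=\max(y,0)^\kappa$ with an integer $\kappa\ge p+d+8$, and $\pi$ is uniform on the unit sphere of $\mathbb R^{d+2}$.
- **(N2)** $\sigma$ is real analytic and not a polynomial, for example GELU, and $\pi$ is uniform on $[-1,1]^{d+2}$.

**Collocation points.** Take interior points $x_1,\dots,x_M$ and boundary points $x^b_1,\dots,x^b_{M_b}$. We assume that $\Omega$ can be partitioned into cells, one for each $x_j$, of measure comparable to $1/M$ and contained in the ball of radius $h\le1$ about $x_j$. We assume the same for $\partial\Omega$, with each cell and its point in one face. The comparability constants are fixed. Uniform grids qualify. So do uniform random samples with high probability, as one sees by counting points in small subcubes.

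**Loss and training.** The loss is that of [4]:

$$\mathcal L(\theta)=\frac1{NM}\sum_{n=1}^N\sum_{j=1}^M\big|\big(D_\tau^\alpha U_\theta-\Delta U_\theta+b\cdot\nabla U_\theta+g(U_\theta)\big)(x_j,t_n)\big|^2+\frac1{NM_b}\sum_{n=1}^N\sum_{j=1}^{M_b}\big|(U_\theta-B)(x_j^b,t_n)\big|^2. \tag{6}$$

Both layers are trained by

$$\theta_{k+1}=\theta_k-\eta\nabla\mathcal L(\theta_k),\qquad U_k=U_{\theta_k}. \tag{7}$$

The step size $\eta\in(0,\eta_0]$ is fixed. The threshold $\eta_0$ and all constants $C$ are independent of $\tau$, the points, $m$ and $k$. All statements about training hold on one event for the initialization, defined in Lemma 6, whose probability is at least $1-Cm^{-1/2}$.

### 3.2. The Function Space of the Network

For $c\in L^2(\pi)$ put $\Phi c=\int c(w)\sigma(w\cdot\tilde x)\,d\pi(w)$. Let $\mathcal H$ be the Hilbert space of functions $v=\mathcal T\Phi c$, normed by the least $\|c\|_{L^2(\pi)}$ that represents $v$.

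For (N1), set $s=\kappa+(d+2)/2$. Liu, Mao and Xu [12, Theorem 2.3] proved that the range of $\Phi$ is $H^s(Q)$, and that the least norm of a representing $c$ is equivalent to the $H^s$ norm. For (N2), $\Phi$ is bounded into every $H^s(Q)$, and we fix any $s\ge p+d+8$. In both cases the trace theorem gives

$$\|v\|_{H^s(0,T;L^2(\Omega))}+\|v\|_{H^{s-1/2}(Q)}+\sup_t\|v(\cdot,t)\|_{H^{s-1/2}(\Omega)}\le C\|v\|_{\mathcal H}. \tag{8}$$

In particular $\mathcal H\subset C^{p+1}(\overline Q)$. For (N1) with $\mathcal T_0$ we also have

$$\|v\|_{\mathcal H}\le C\|v\|_{H^s(Q)}\qquad\text{if }v(\cdot,0)=0. \tag{9}$$

Every smooth function vanishing near $t=0$ is a $C^2(\overline Q)$ limit of elements of $\mathcal H$. For (N1) this is clear. For (N2), differentiating $\sigma(w\cdot\tilde x)$ in $w$ at points $(0,\dots,0,w_{d+2})$ shows that the closure of the range of $\Phi$ contains all monomials.

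Finally, put

$$\ell=\lfloor s\rfloor-r-3,\qquad \omega=\tau^{s-\alpha}+h^\ell . \tag{10}$$

## 4. Results

In Theorems 1–3 we take $p\ge3$, the network (N1) and the trial map $\mathcal T_0$.

### 4.1. Zero loss does not determine the solution

**Theorem 1.** *Suppose $u\in C^\infty(\overline Q)$. Let $V\in C^\infty(\overline Q)$ be any function with the same initial and boundary values as $u$. For every $\tau$ and every set of collocation points, there is a network of finite width with*

$$\mathcal L(\theta)=0,\qquad U_\theta=V\ \text{ at all collocation points},\qquad \|U_\theta-V\|_{L^\infty(Q)}\le C_V\tau^\alpha .$$

The proof is in Appendix A.

**Remark 1.** Spurious minimizers caused by finite sampling are known for PINNs [13, 14]. Those of Theorem 1 come from the time discretization: the underlying function has zero Hermite residual at *every* $x\in\Omega$. The same proof, with $V=u$ and a wrong order $\alpha'$, shows that the inverse-problem loss of [4] can vanish for every $\alpha'\in(0,1)$.

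### 4.2. Training to zero loss

Fix $A\ge1$. We call the points *admissible* if $h^\ell\le\tau^s$, the interior points are mutually at least $\tau^A$ apart, and so are the boundary points. The first condition holds when $h\le\tau^2$, and $s/\ell\to1$ as $\kappa\to\infty$.

**Theorem 2.** *Suppose $u\in C^\infty(\overline Q)$, and suppose that (1) is linear or $d\le2p-1$. There is $A'<\infty$ such that the following hold for small $\tau$, admissible points and $m\ge\tau^{-A'}$.*

*(i) The parameters $\theta_k$ converge to a limit $\theta_\infty$, and $\mathcal L(\theta_k)\le\mathcal L(\theta_0)\exp(-k\tau^{A'})$.*

*(ii) For every $1\le k\le\infty$,*

$$\|U_k-u\|\le C\big(\tau^{p+1-\alpha}+k^{-1/2}\big). \tag{11}$$

*(iii) As $\tau\to0$, we have $U_\infty=u+\tau^{p+1-\alpha}u_1+o(\tau^{p+1-\alpha})$ in $L^2(Q)$. Here $u_1$ has zero initial and boundary values and solves*

$$\partial_t^\alpha u_1-\Delta u_1+b\cdot\nabla u_1+g_u(x,t,u)\,u_1=C_{p,\alpha}\,\partial_t^{p+1}u. \tag{12}$$

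The proof is in Appendix D.

**Remark 2.** The function $u_1$ does not depend on $\kappa$, the initialization or the points. It is nonzero unless $u$ is a polynomial of degree at most $p$ in time, so the order $p+1-\alpha$ is exact. The smooth test solutions in [4] are quadratic in time and therefore do not exhibit this term.

**Remark 3.** The spurious functions of Theorem 1 have $\mathcal H$ norm $O(1/\omega)$. The usual path-length bound, initial residual divided by the least singular value [15], does not keep the iterates away from them. We prove that the output weights stay in the much smaller ball of radius $C\tau^{p+1-\alpha}/\omega$. The proof follows the residual through four ranges.

1. While it is large, compactness provides approximate Newton points of bounded norm.
2. Down to the truncation error, a tangential cone condition of the type used for Landweber iteration [16] holds.
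3. Below the truncation error, the free slopes absorb both this error and the nonlinear remainder. The freedom that causes Theorem 1 is what gives control in this range.
4. Once the residual is a high power of $\tau$, the usual path-length bound suffices.

Balancing a large norm against a high-order sampling inequality is an idea from kernel interpolation [17]. The comparison of a wide network with its kernel follows the lazy training approach [18].

### 4.3. Weakly singular solutions

**Theorem 3.** *Suppose that (1) is linear and $|\partial_t^j\partial_x^\beta u|\le C_{j,\beta}\,t^{\alpha-j}$ for all $j$ and $\beta$. Take $\tau$, the points and $m$ as in Theorem 2. Then Theorem 2(i) holds, and $\|U_\infty-u\|\le C\tau^{1/2}$.*

The proof is in Appendix D. The theorem covers the diffusion example of [4], whose solution is $x^2+2t^\alpha/\Gamma(1+\alpha)$. We do not claim that the rate is sharp.

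### 4.4. Finite training

**Theorem 4.** *Let $p\ge1$ be odd, let $d$ be arbitrary, and take either network and either trial map. There is $m_0$ such that, if $\tau+h$ is small, $K\le\omega^{-2}$ is a positive integer and $m\ge\max(m_0,K^{16})$, then*

$$\|U_k-v\|\le C\Big(\mathcal L[v]^{1/2}+\frac{1+\|v\|_{\mathcal H}}{\sqrt k}\Big)\qquad\text{for all }v\in\mathcal H,\ 1\le k\le K. \tag{13}$$

*Here $\mathcal L[v]$ is (6) with $v$ in place of $U_\theta$. In particular, $U_K\to u$ in $L^2(Q)$ as $K\to\infty$ under these constraints, with no regularity assumption on $u$.*

The proof is in Appendix C.

## 5. Conclusion and Discussion

The Hermite equations leave the nodal values undetermined, yet gradient descent selects a solution with the full order of accuracy. Its leading error is the response of the linearized PDE to the truncation error, as one expects from a stable scheme. This confirms the suggestion of Hou et al. for wide shallow networks.

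The analysis has limitations. It concerns the kernel regime, the width exponent is large, and the constants obtained by compactness are not explicit. The experiments in [4] use small deep networks and L-BFGS, which we do not treat. Theorem 2 keeps their loss but uses $\mathrm{ReLU}^\kappa$ and $\mathcal T_0$; for GELU or $\mathcal T_1$ we have proved only Theorem 4. Training to zero loss remains open for analytic activations, and for nonlinear equations with singular solutions.

## Appendix A. The Slopes Absorb Every Residual

For $\varphi=(\varphi_1,\dots,\varphi_N)$ with $\varphi_n\in H^{s-1/2}(\Omega)$, put

$$[\![\varphi]\!]=\Big(\tau\sum_n\|\varphi_n\|^2_{L^2(\Omega)}\Big)^{1/2}+\tau^{s-1/2}\max_n\|\varphi_n\|_{H^{s-1/2}(\Omega)} .$$

**Lemma 1.** *Take $p\ge3$, (N1) and $\mathcal T_0$. There is a linear map $Z$ into $\mathcal H$ such that $Z\varphi(\cdot,t_n)=0$ and $D_\tau^\alpha Z\varphi(\cdot,t_n)=\varphi_n$ for $1\le n\le N$, and*

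$$\|Z\varphi\|_{\mathcal H}\le C\tau^{\alpha-s}[\![\varphi]\!],\qquad \|Z\varphi\|_{L^\infty}\le C\tau^\alpha\max_n\|\varphi_n\|_{H^{s-1/2}} .$$

**Proof.** On the integer mesh, let $\psi$ be the Hermite basis function with $\psi'(0)=1$ and all other nodal data zero. It is odd and supported in $[-1,1]$, and

$$\psi(y)=y(1-y)^r\sum_{j=0}^{r-2}\binom{r-1+j}{j}y^j>0\qquad(0<y<1).$$

Suppose that the only nonzero Hermite data of $z$ are the slopes $z'(t_j)$, $j\ge1$. Integration by parts gives $D_\tau^\alpha z(t_n)=\tau^{1-\alpha}\sum_{j\le n}\gamma_{n-j}z'(t_j)$, where

$$\gamma_0=c_\alpha\int_0^1\frac{\psi(y)}{y^{1+\alpha}}\,dy>0,\qquad \gamma_n=c_\alpha\int_0^1\psi(y)\big[(n+y)^{-1-\alpha}-(n-y)^{-1-\alpha}\big]dy<0\quad(n\ge1).$$

With the decreasing function $\zeta(y)=\sum_{n\ge0}(n+y)^{-1-\alpha}$, we obtain

$$\sum_{n\ge0}\gamma_n=c_\alpha\int_0^{1/2}\big[\psi(y)-\psi(1-y)\big]\big[\zeta(y)-\zeta(1-y)\big]dy .$$

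The polynomial $P(y)=y-\psi(y)+\psi(1-y)$ has degree at most $2r-1$. It is $O(y^r)$ at $0$ and $1+O((1-y)^r)$ at $1$. Thus $P'$ is a positive multiple of $(y(1-y))^{r-1}$, and $P$ is strictly convex on $[0,1/2]$ because $r\ge2$. Since $P(0)=0$ and $P(1/2)=1/2$, we have $P(y)<y$ on $(0,1/2)$. The last integral is therefore positive. Hence $\gamma_0>\sum_{n\ge1}|\gamma_n|$, and $\gamma$ has a convolution inverse $\tilde\gamma\in\ell^1$.

Extend each $\varphi_n$ to $\mathbb R^d$ by an operator bounded on both $L^2$ and $H^{s-1/2}$, and put $c_n=\sum_{j\le n}\tilde\gamma_{n-j}\varphi_j$. Choose $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(y)=y$ near $0$. Define $z=Z\varphi$ by its Fourier transform in $x$:

$$\hat z(\xi,t)=\tau^{\alpha-1}\sum_{n=1}^N\hat c_n(\xi)\,\mu^{-1}\chi\big(\mu(t-t_n)\big),\qquad \mu=(\tau^{-2}+|\xi|^2)^{1/2}.$$

Its only nonzero Hermite data are the slopes $\tau^{\alpha-1}c_n$. This gives the two identities.

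The summands have disjoint supports in $t$, so $\|\hat z(\xi,\cdot)\|_{H^j(\mathbb R)}^2\le C\tau^{2\alpha-2}\mu^{2j-3}\sum_n|\hat c_n(\xi)|^2$ for integers $j\ge0$. By interpolation this also holds for $j=s$. Consequently

$$\|z\|_{H^s}^2\le C\tau^{2\alpha-2s}\,\tau\sum_n\int(\tau\mu)^{2s-3}|\hat c_n|^2\,d\xi\le C\tau^{2\alpha-2s}[\![\varphi]\!]^2 .$$

Now use (9). Finally, $|z|\le C\tau^\alpha\max_n\|\hat c_n\|_{L^1}$, and $s-\frac12>d/2$. ∎

**Proof of Theorem 1.** Let $\varphi_n=(D_\tau^\alpha V-\Delta V+b\cdot\nabla V+g(V))(\cdot,t_n)$. Equation (1) and the smoothness of $g_u$ show that these functions are uniformly bounded in $H^{s-1/2}(\Omega)$. The function $V-Z\varphi\in\mathcal H$ equals $V$ at every time node. It therefore has zero residual, and it is within $C_V\tau^\alpha$ of $V$.

This function lies in the $C^{r+1}(\overline Q)$ closure of the linear space of finite networks. The loss and the nodal values depend on finitely many continuous linear functionals. Approximants from a dense subspace can be chosen to match finitely many such functionals exactly, which proves the theorem. ∎

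## Appendix B. Conditional Stability

Let $Y=L^2(Q)\times L^2(\Sigma)$, and identify a function $q$ on $Q$ with $(q,0)$. Write $\bar e(x,t)=e(x,t_n)$ for $t\in(t_{n-1},t_n]$. The operator $\Pi$ does the same and also replaces $x$ by the collocation point of its cell. Put

$$Le=(\partial_t^\alpha e-\Delta e+b\cdot\nabla e,\ e|_\Sigma),\qquad L_\tau e=(\overline{D_\tau^\alpha e}-\Delta\bar e+b\cdot\nabla\bar e,\ \bar e|_\Sigma),\qquad L_h=\Pi L_\tau,$$

$$F_h(U)=L_hU+\Pi(g(U),-B),\qquad F_h'(U)e=L_he+\Pi(g_u(U)e).$$

Then $\mathcal L[U]=|F_h(U)|_h^2$ for a Hilbert norm $|\cdot|_h$ on piecewise constants, uniformly equivalent to the norm of $Y$. We have $|L_he|_h\le C\|e\|_{C^{r+1}}$. For fixed $e\in\mathcal H$, $L_he\to Le$ uniformly as $\tau+h\to0$.

### B.1. The continuous problem

Let $G$ be the inverse of the Dirichlet operator $-\Delta$, which has eigenvalues $\lambda_j$ and smooth eigenfunctions $X_j$. Let $\mathcal D:L^2(\partial\Omega)\to L^2(\Omega)$ be harmonic extension, the adjoint of $-\partial_\nu G$. It is compact by $H^2$ regularity. The operators $G$ and $G\,b\cdot\nabla$ are compact on $L^2(\Omega)$.

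Put $\mathcal S=(1+\partial_t^\alpha G)^{-1}$, with zero initial value. On the $j$th mode, $\mathcal S$ is convolution with the nonnegative Mittag-Leffler kernel whose Laplace transform is $\lambda_j/(\nu^\alpha+\lambda_j)$. Hence $\|\mathcal S\|\le1$, and $\mathcal S$ is compact on each mode.

We say that $e\in L^2(Q)$ solves $Le=(\varphi,\beta)$ in the very weak sense if

$$e=\mathcal S\big[G\varphi+\mathcal D\beta-G(b\cdot\nabla e)\big]. \tag{B.1}$$

For smooth $e$ with $e(\cdot,0)=0$, this is Green's formula. We read (1) as $Lu=(-g(u),B)$.

**Lemma 2.** *Problem (1) has a unique solution. For $c\in L^\infty(Q)$, the equation $(L+c)e=y$ has a unique solution for each $y\in Y$, and $\|e\|\le C\|y\|_Y$. Let $\mathcal V$ be the span of the functions $y(t)X_j(x)$ with $y$ smooth and zero near $t=0$. Then $(L+c)\mathcal V$ is dense in $L^2(Q)\times\{0\}$, and $(L+c)\mathcal H$ is dense in $Y$.*

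**Proof.** With the time weight $\exp(-\nu t)$, the norm of $\mathcal SG:L^2(H^{-1})\to L^2(L^2)$ is at most $\sup_j\lambda_j^{1/2}/(\nu^\alpha+\lambda_j)\le\nu^{-\alpha/2}$. For large $\nu$, the contraction principle applied to (B.1) gives the first two statements.

For data $(\varphi,0)$, (B.1) gives $e\in L^2(H_0^1)$, and then $\Delta e,\partial_t^\alpha e\in L^2(Q)$. Truncate the expansion $e=\sum e_jX_j$ and approximate each $\partial_t^\alpha e_j$ by smooth functions vanishing near $0$. This proves the density of $(L+c)\mathcal V$. For general data, first approximate the boundary component by the trace of a smooth function vanishing near $t=0$. Then correct the interior component using $\mathcal V$, and apply the $C^2$ approximation property of $\mathcal H$. ∎

### B.2. Sampling and compactness

Write $E_\tau e=\partial_t^\alpha e-\overline{D_\tau^\alpha e}$.

**Lemma 3.** *For every $\epsilon>0$ there is $C_\epsilon$ such that*

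$$\|E_\tau e\|\le\epsilon\|\partial_t^\alpha e\|+C_\epsilon\tau^{s-\alpha}\|e\|_{H^s(0,T;L^2)} \tag{B.2}$$

*for $e\in H^s(0,T;L^2(\Omega))$ with $e(\cdot,0)=0$. Moreover, for $e\in\mathcal H$,*

$$\|e-\bar e\|+\|e-\Pi e\|\le\epsilon\|e\|+C_\epsilon(\tau^\alpha+h)\,\omega\|e\|_{\mathcal H}, \tag{B.3}$$

$$\|L_\tau e-L_he\|_Y\le\epsilon\|L_\tau e\|_Y+C_\epsilon\,\omega\|e\|_{\mathcal H}. \tag{B.4}$$

**Proof.** For (B.2) it suffices to consider a scalar function $y$. Put $w=(H_py)'$. Scaling gives $\|w\|_{L^2}\le C(\|y\|_{H^1}+\tau^{r-1}\|y\|_{H^r})$. We split

$$E_\tau y=J^{1-\alpha}(y'-w)+\big(J^{1-\alpha}w-\overline{J^{1-\alpha}w}\big).$$

The function $y'-w$ has mean zero on each time interval. In the first term we may therefore subtract a constant from the kernel on every completed interval. The resulting kernel is bounded by $C\min\{(t-t')^{-\alpha},\tau(t-t')^{-1-\alpha}\}$, whose integral is $O(\tau^{1-\alpha})$. On $(t_{n-1},t_n]$, the second term is at most

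$$C\tau^{1-\alpha}\sum_{j\le n}(1+n-j)^{-1-\alpha}\|w\|_{L^\infty(t_{j-1},t_j)} .$$

Young's convolution inequality and the inverse inequality for polynomials now give

$$\|E_\tau y\|_{L^2}\le C\big(\tau^{1-\alpha}\|y\|_{H^1}+\tau^{r-\alpha}\|y\|_{H^r}\big).$$

For $\alpha<j<s$, interpolation gives $\tau^{j-\alpha}\|y\|_{H^j}\le\epsilon\|y\|_{H^\alpha}+C_\epsilon\tau^{s-\alpha}\|y\|_{H^s}$. Also $y=J^\alpha\partial_t^\alpha y$, and $J^\alpha:L^2(0,T)\to H^\alpha(0,T)$ is bounded [19]. This proves (B.2).

In the same way, $\|y-\bar y\|_{L^2}\le\tau\|y'\|_{L^2}\le\epsilon\|y\|_{L^2}+C_\epsilon\tau^s\|y\|_{H^s}$.

Next let $y$ be a function on $\Omega$ or on a face. Extend it and apply the Sobolev–Poincaré inequality on overlapping cubes of side $3h$. For $j\in\{\ell,\ell+1\}$ this gives

$$\|y-\Pi y\|_{L^2}\le C\sum_{i=1}^jh^i\|y\|_{H^i}\le\epsilon\|y\|_{L^2}+C_\epsilon h^j\|y\|_{H^j}. \tag{B.5}$$

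By (8) and (10), $\mathcal H$ embeds in $C^r([0,T];H^\ell)\cap C([0,T];H^{\ell+2})$. Applying (B.5) to $e(\cdot,t_n)$ with $j=\ell+1$ proves (B.3). Applying it to the components of $L_\tau e$ with $j=\ell$ proves (B.4). ∎

**Lemma 4.** *Consider discretizations with $\tau+h\to0$ and functions $e_i\in\mathcal H$ for which $\|e_i\|+|L_he_i|_h+\omega\|e_i\|_{\mathcal H}$ is bounded. Along a subsequence, $e_i$ and $\Pi e_i$ converge in $L^2(Q)$ to the same limit $e$. If also $\omega\|e_i\|_{\mathcal H}\to0$ and $L_he_i\rightharpoonup y$ in $Y$, then $Le=y$.*

**Proof.** By (B.3), $e_i-\bar e_i$ and $e_i-\Pi e_i$ tend to zero. By (B.4), $(\varphi_i,\beta_i)=L_\tau e_i$ is bounded in $Y$. Green's formula gives

$$(1+\partial_t^\alpha G)e_i=G\varphi_i+\mathcal D\beta_i-G(b\cdot\nabla\bar e_i)+E_\tau Ge_i+(e_i-\bar e_i). \tag{B.6}$$

Applying (B.2) to $Ge_i$ with $\epsilon=\frac12$ shows that $\partial_t^\alpha Ge_i$ is bounded, and hence so is the right side.

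Let $P_J$ be the projection onto the modes $j>J$. Then (B.2) gives $\|P_JE_\tau Ge_i\|\le C\epsilon+C_\epsilon/\lambda_J$. The first three terms on the right of (B.6) involve compact spatial operators, and the last tends to zero. Applying $\mathcal S$, we obtain $\lim_{J\to\infty}\limsup_i\|P_Je_i\|=0$. Since $\mathcal S$ is compact on each mode, $(e_i)$ is precompact.

Under the additional assumptions, (B.2) and (B.4) give $E_\tau Ge_i\to0$ and $L_\tau e_i\rightharpoonup y$. Applying $\mathcal S$ to (B.6) and taking weak limits gives (B.1). ∎

### B.3. The nonlinear residual

For $U,v\in\mathcal H$ put

$$\mathcal M(U,v)=|F_h(U)-F_h(v)|_h+\omega\|U-v\|_{\mathcal H},\qquad q(U,v)=g_u(U)(U-v)-g(U)+g(v).$$

Then $|q(U,v)|\le2\Lambda\min\{|U-v|^2,|U-v|\}$, and

$$F_h(U)+F_h'(U)(v-U)=F_h(v)-\Pi q(U,v). \tag{B.7}$$

**Lemma 5.** *Each of the following holds for sufficiently small $\tau+h$.*

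*(a) $\|U-v\|\le C\mathcal M(U,v)$.*

*(b) There is a constant $\delta_0>0$ such that $\mathcal M(U,v)\le2\delta_0$ implies $|\Pi q(U,v)|_h\le\mathcal M(U,v)/10$.*

*(c) Fix $\delta,\bar\rho>0$. If $|F_h(U)|_h+\omega\|U\|_{\mathcal H}\le\bar\rho$, there is $v'\in\mathcal H$ with $\|v'\|_{\mathcal H}\le C(\delta,\bar\rho)$ and $|F_h(U)+F_h'(U)(v'-U)|_h\le\delta$.*

**Proof.** In each case we take a sequence of counterexamples with $\tau+h\to0$ and pass to subsequences.

(a) After normalization, $\|e_i\|=1$, $\omega\|e_i\|_{\mathcal H}\to0$ and $L_he_i+c_i\Pi e_i\to0$, where $|c_i|\le\Lambda$. By (B.3), $\Pi e_i$ is bounded, so Lemma 4 applies. Let $e$ be the limit, and let $c$ be a weak-* limit of $c_i$. Then $(L+c)e=0$ and $\|e\|=1$, contrary to Lemma 2.

(b) Suppose $\mathcal M_i\to0$ and $|\Pi q_i|_h>\mathcal M_i/10$. By (a) and (B.3), Lemma 4 applies to $e_i=(U_i-v_i)/\mathcal M_i$. Thus $\Pi e_i$ converges in $L^2$. Dominated convergence along a subsequence gives

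$$|\Pi q_i|/\mathcal M_i\le2\Lambda\min\{\mathcal M_i|\Pi e_i|^2,|\Pi e_i|\}\to0\quad\text{in }L^2(Q),$$

a contradiction.

(c) Suppose that no $v'$ of norm at most $i$ works for $U_i$. By (a) with $v=0$ and Lemma 4, $\Pi U_i\to U$ in $L^2(Q)$. For each fixed $v'\in\mathcal H$ it follows that

$$F_h(U_i)+F_h'(U_i)(v'-U_i)\to\big(L+g_u(U)\big)v'+\big(g(U)-g_u(U)U,\,-B\big)\quad\text{in }Y .$$

By Lemma 2, a suitable $v'$ makes the limit arbitrarily small. This $v'$ works for all large $i$, a contradiction. ∎

## Appendix C. Gradient Descent

### C.1. Finite networks

Let $\mathcal B=\{\theta:\ |a|\le m^{1/8},\ \max_i|w_i-w_i^0|\le m^{-1/8}\}$.

**Lemma 6.** *With probability at least $1-Cm^{-1/2}$, there are linear contractions $a\mapsto\tilde U[a]$ from $\mathbb R^m$ to $\mathcal H$ and $v\mapsto a(v)$ from $\mathcal H$ to $\mathbb R^m$ with the following property. Whenever $\max_i|w_i-w_i^0|\le m^{-1/8}$,*

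$$\|U_{(a,W)}-\tilde U[a]\|_{C^{r+1}}\le Cm^{-1/8}|a|,\qquad \|U_{(a(v),W)}-v\|_{C^{r+1}}\le Cm^{-1/8}\|v\|_{\mathcal H}.$$

**Proof.** Regard $\Phi$ and $\Phi_ma=f_{(a,W^0)}$ as operators into $H^{r+d+2}(Q)\subset C^{r+1}(\overline Q)$. The operator $\mathcal C_m=\Phi_m\Phi_m^*$ is an average of $m$ independent, uniformly bounded rank-one operators with mean $\mathcal C=\Phi\Phi^*$. Hence $\mathbb E\|\mathcal C_m-\mathcal C\|_{HS}^2\le C/m$. With the stated probability, $\|\mathcal C_m-\mathcal C\|\le m^{-1/4}$, and therefore $\|\mathcal C_m^{1/2}-\mathcal C^{1/2}\|\le m^{-1/8}$.

Take polar decompositions $\Phi=\mathcal C^{1/2}O$ and $\Phi_m=\mathcal C_m^{1/2}O_m$. The contraction $V=O^*O_m$ satisfies $\|\Phi V-\Phi_m\|\le m^{-1/8}$ and $\|\Phi_mV^*-\Phi\|\le m^{-1/8}$. Put $\tilde U[a]=\mathcal T\Phi Va$ and $a(v)=V^*c$, where $c$ is the least-norm representative of $v$. By Cauchy–Schwarz, moving the hidden weights changes $U_{(a,W)}$ by at most $Cm^{-1/8}|a|$ in $C^{r+1}$. ∎

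From now on $a_k\in\mathbb R^m$ is the vector of output weights at step $k$. Write $\tilde U_k=\tilde U[a_k]$, $\mathcal L_k=\mathcal L(\theta_k)$ and $\rho_k=\mathcal L_k^{1/2}$. Note that $\rho_0\le C$.

On the unit neighborhood of $\mathcal B$, the first two derivatives of $\theta\mapsto U_\theta\in C^{r+1}$ are uniformly bounded, by (5) and Cauchy–Schwarz. So are those of $\theta\mapsto F_h(U_\theta)$. The Hessian of $\mathcal L$ is therefore bounded there by $C(1+\mathcal L^{1/2})$. For a small constant $\eta_0$, and as long as $\theta_0,\dots,\theta_k\in\mathcal B$, we obtain

$$\mathcal L_{k+1}\le\mathcal L_k-\tfrac\eta2|\nabla\mathcal L_k|^2,\qquad |w_i^{k+1}-w_i^k|\le Cm^{-1/2}|a_k|\rho_k. \tag{C.1}$$

By Cauchy–Schwarz,

$$|\theta_k-\theta_j|\le\sqrt{2\eta(k-j)}\,\rho_j\qquad(j\le k). \tag{C.2}$$

For every $v\in\mathcal H$, Lemmas 5(a) and 6 give

$$\|U_k-v\|+\|\tilde U_k-v\|\le C\big(\rho_k+|F_h(v)|_h+\omega\|v\|_{\mathcal H}+(\omega+m^{-1/8})|a_k|\big). \tag{C.3}$$

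It remains to control $|a_k|$. We compare with a fixed function $v^*$ plus a correction $z$ that may change at every step.

**Lemma 7.** *There is $c_0>0$ with the following property. Suppose $\theta_0,\dots,\theta_k\in\mathcal B$, and let $v^*,z\in\mathcal H$ satisfy*

$$\big|F_h(\tilde U_k)+F_h'(\tilde U_k)(v^*+z-\tilde U_k)\big|_h\le\rho_k/4,\qquad m^{-1/8}\big(1+|a_k|+\|v^*+z\|_{\mathcal H}\big)^2\le c_0\rho_k .$$

*Then*

$$|a_{k+1}-a(v^*)|^2+\eta\mathcal L_k\le|a_k-a(v^*)|^2+2\Big(\eta+\frac{\|z\|_{\mathcal H}^2}{\mathcal L_k}\Big)(\mathcal L_k-\mathcal L_{k+1}). \tag{C.4}$$

**Proof.** The network is linear in $a$. By Lemma 6 and the hypotheses, the derivative of $F_h(U_\theta)$ at $\theta_k$ in the direction $(a_k-a(v^*+z),0)$ is within $\rho_k/2$ of $F_h(U_k)$. Hence $\langle\nabla_a\mathcal L_k,\,a_k-a(v^*+z)\rangle\ge\mathcal L_k$. Expanding the square gives

$$|a_{k+1}-a(v^*)|^2\le|a_k-a(v^*)|^2-2\eta\mathcal L_k+2\eta\|z\|_{\mathcal H}|\nabla\mathcal L_k|+\eta^2|\nabla\mathcal L_k|^2 .$$

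Now use $2\|z\|_{\mathcal H}|\nabla\mathcal L_k|\le\mathcal L_k+\|z\|_{\mathcal H}^2|\nabla\mathcal L_k|^2/\mathcal L_k$ and (C.1). ∎

### C.2. Proof of Theorem 4

Induction with (C.1) and (C.2) shows that, for $k\le K$, we have $|a_k|\le C\sqrt K$ and each hidden weight moves by at most $CK^{3/2}m^{-1/2}$. Thus $\theta_k\in\mathcal B$ if $m_0$ is large.

Put $\varepsilon=|F_h(v)|_h+K^{-1/2}(1+\|v\|_{\mathcal H})$. We claim that

$$\rho_k\le C\big(\varepsilon+(1+\|v\|_{\mathcal H})k^{-1/2}\big),\qquad |a_k|\le C\sqrt K\,\varepsilon\qquad(1\le k\le K). \tag{C.5}$$

This is clear if $\varepsilon\ge1$. Assume $\varepsilon<1$, so that $\|v\|_{\mathcal H}\le\sqrt K$.

For a large constant $C_1$, let $k_1$ be the first index with $\rho_{k_1}\le C_1\varepsilon$, or $K$ if there is none before $K$. We prove by induction that, for $k\le k_1$,

$$|a_k-a(v)|^2+\eta\sum_{j<k}\mathcal L_j\le C_0^2(1+\|v\|_{\mathcal H})^2, \tag{C.6}$$

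with $C_0\ge1$ independent of $C_1$. At each step $k<k_1$ we apply Lemma 7 with $v^*=v$.

- If $\rho_k\ge\delta_0$, apply Lemma 5(c) to $\tilde U_k$ with $\delta=\delta_0/4$. This is allowed because $\omega|a_k|\le C$. Take $z=v'-v$, so that $\|z\|_{\mathcal H}\le C+\|v\|_{\mathcal H}$.
- If $\rho_k<\delta_0$, take $z=0$. By (C.6), $\mathcal M(\tilde U_k,v)\le\rho_k+CC_0\varepsilon\le2\rho_k$ for large $C_1$. By (B.7) and Lemma 5(b), the linearized residual is at most $\varepsilon+\rho_k/5\le\rho_k/4$.

In both cases the second hypothesis of Lemma 7 holds for large $C_1$, because its left side is at most $C/K\le C\varepsilon$. Summing (C.4) bounds the left side of (C.6) at step $k+1$ by

$$\|v\|_{\mathcal H}^2+2\eta\mathcal L_0+2(C+\|v\|_{\mathcal H})^2\mathcal L_0/\delta_0^2 .$$

This determines $C_0$, and then $C_1$, and closes the induction.

Since $\mathcal L_k$ decreases, (C.6) gives (C.5) for $k\le k_1$. For $k>k_1$, use $\rho_{k_1}\le C_1\varepsilon$ and (C.2). Inserting (C.5) in (C.3) proves (13).

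Finally, Lemma 2 provides $v_j\in\mathcal H$ with $Lv_j\to(-g(u),B)$ in $Y$. Then $v_j\to u$, and $\limsup_{\tau+h\to0}\mathcal L[v_j]\to0$ as $j\to\infty$. Together with (13), this proves $U_K\to u$. ∎

## Appendix D. Training to Zero Loss

Take $p\ge3$, (N1), $\mathcal T_0$ and admissible points, so that $\tau^{s-\alpha}\le\omega\le2\tau^{s-\alpha}$. Put $K=\lfloor\omega^{-2}\rfloor$. Throughout, $\tau$ is small and $m\ge\tau^{-A'}$, with $A'$ large enough for the finitely many polynomial requirements below. In particular, $m\ge K^{16}$.

### D.1. Proof of Theorem 2(i)

For every $U$, the operator $F_h'(U)$ has a right inverse into $\mathcal H$ of norm at most $\tau^{-A_1}$, with $A_1$ fixed. To construct it, let $y$ be given grid data. Interpolate its boundary part by a sum $z_1$ of disjoint smooth bumps of radius comparable to $\tau^A$, vanishing at $t=0$. At each $t_n$, interpolate the interior part of $y-F_h'(U)z_1$ by a sum $\varphi_n$ of spatial bumps. Lemma 1 gives $F_h'(U)(z_1+Z\varphi)=y$. The number of points and the norms of the bumps are polynomial in $1/\tau$, and $|g_u|\le\Lambda$. This proves the bound.

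Let $z$ be the preimage of $y=F_h(U_k)$ for $U=U_k$. While the iterates are in $\mathcal B$, Lemma 6 gives

$$\langle\nabla_a\mathcal L_k,a(z)\rangle\ge2\big(1-Cm^{-1/8}\tau^{-A_1}\big)\mathcal L_k\ge\mathcal L_k .$$

Thus $|\nabla\mathcal L_k|\ge\tau^{A_1}\rho_k$, and (C.1) yields

$$\mathcal L_{k+1}\le\big(1-\tfrac\eta2\tau^{2A_1}\big)\mathcal L_k,\qquad |\theta_{k+1}-\theta_k|\le4\tau^{-A_1}(\rho_k-\rho_{k+1}). \tag{D.1}$$

It follows that $|a_k|\le C\tau^{-A_1}$ and $\sum_k\rho_k\le C\tau^{-2A_1}$. Each hidden weight therefore moves by at most $Cm^{-1/2}\tau^{-3A_1}$. By induction the iterates never leave $\mathcal B$, and (D.1) proves (i). No regularity of $u$ was used. ∎

### D.2. The estimate for all later steps

**Lemma 8.** *Let $v\in\mathcal H$ satisfy $v(\cdot,t_n)=B(\cdot,t_n)$ on $\partial\Omega$ for $1\le n\le N$. Put*

$$\varphi_n=\big(D_\tau^\alpha v-\Delta v+b\cdot\nabla v+g(v)\big)(\cdot,t_n),\qquad \varepsilon=[\![\varphi]\!]+\omega(1+\|v\|_{\mathcal H}),$$

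*and suppose $\varepsilon\le1$. If (1) is not linear, suppose also that $d\le2p-1$, $\|v\|_{\mathcal H}\le C_*$ and $\varepsilon\le C_*\tau^{p+1-\alpha}$ for a fixed $C_*$. Then*

$$\|U_k-v\|\le C\varepsilon\qquad(K\le k\le\infty).$$

**Proof.** Put $R=\varepsilon/\omega\ge1$. By (B.5), $|F_h(v)|_h\le C[\![\varphi]\!]$. Thus (C.5) gives $\rho_K\le C\varepsilon$ and $|a_K|\le CR$. By (C.3), it suffices to prove $|a_k|\le CR$ for all $k\ge K$.

Let $v^*=v-Z\varphi$. Lemma 1 gives $\|v^*\|_{\mathcal H}\le CR$, so $|a_K-a(v^*)|\le C_2R$ for some $C_2\ge1$. Let $k_2$ be the first index $k\ge K$ with $\rho_k\le\tau^{A_1}$. We show by induction that

$$|a_k-a(v^*)|\le2C_2R\qquad(K\le k\le k_2). \tag{D.2}$$

Assume this holds up to some $k<k_2$. Put $e=\tilde U_k-v$ and $q=q(\tilde U_k,v)$. Let $z=Zq$, where $q$ is evaluated at the time nodes. In the linear case $z=0$.

In the nonlinear case we have $\|e\|_{\mathcal H}\le CR$, and (C.3) and (B.3) give $\|e\|+\|\bar e\|\le C\varepsilon$. Also $\tau^{s-1/2}R\le\tau^{\alpha-1/2}\varepsilon$. The scaled Sobolev inequality, (8) and $d+1\le2p$ therefore give

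$$\|e\|_{L^\infty}\le C\tau^{-(d+1)/2}\big(\|e\|+\tau^{s-1/2}\|e\|_{H^{s-1/2}(Q)}\big)\le C\tau^{1-\alpha}(1+\tau^{\alpha-1/2})\le1 .$$

Write $q=e\Psi$ with $\Psi=\int_0^1[g_u(v+e)-g_u(v+\lambda e)]\,d\lambda$, so that $|\Psi|\le\Lambda|e|$. We use two Moser estimates in $H^{s-1/2}(\Omega)$ [20]. The first is

$$\|f_1f_2\|_{H^{s-1/2}}\le C\big(\|f_1\|_{L^\infty}\|f_2\|_{H^{s-1/2}}+\|f_2\|_{L^\infty}\|f_1\|_{H^{s-1/2}}\big).$$

The second says that a smooth function of $(x,f)$ has norm at most $C(1+\|f\|_{H^{s-1/2}})$ when $f$ is bounded. With (8), they give $\|q(\cdot,t_n)\|_{H^{s-1/2}}\le CR\|e\|_{L^\infty}$. Hence $[\![q]\!]\le C\|e\|_{L^\infty}(1+\tau^{\alpha-1/2})\varepsilon$, and Lemma 1 yields

$$\|z\|_{\mathcal H}\le C(\tau^{1-\alpha}+\tau^\alpha)R. \tag{D.3}$$

Since $Z\varphi$ and $Zq$ vanish at the time nodes, only the term $D_\tau^\alpha$ in $F_h'$ acts on them. By (B.7),

$$F_h(\tilde U_k)+F_h'(\tilde U_k)(v^*+z-\tilde U_k)=F_h(v)-\Pi q-\Pi\varphi+\Pi q=0 .$$

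The second hypothesis of Lemma 7 holds for large $A'$, because $R\le1/\omega$ and $\rho_k>\tau^{A_1}$. So (C.4) holds at steps $K,\dots,k$. Moreover,

$$\sum_{j=K}^k\frac{\mathcal L_j-\mathcal L_{j+1}}{\mathcal L_j}\le1+\log\frac{\mathcal L_K}{\mathcal L_k}\le C\log\frac1\tau .$$

Summing (C.4) and using (D.3), we obtain

$$|a_{k+1}-a(v^*)|^2\le C_2^2R^2+C\omega^2R^2+C(\tau^{1-\alpha}+\tau^\alpha)^2R^2\log\frac1\tau\le4C_2^2R^2$$

for small $\tau$. This proves (D.2). After step $k_2$, (D.1) shows that the parameters move by at most $4\le4R$ in total. ∎

### D.3. Proof of Theorem 2(ii) and (iii)

By (9), $u\in\mathcal H$. For $v=u$, the function $\varphi_n$ is the truncation error up to sign. Applying the bound on (3) to $u$ and its spatial derivatives gives $\mathcal L[u]^{1/2}+\varepsilon\le C\tau^{p+1-\alpha}$. Theorem 4 proves (11) for $k\le K$, and Lemma 8 proves it for $k\ge K$.

For (iii), fix $0<\delta<1$. By Lemma 2, choose $y_\delta\in\mathcal V$ with

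$$\big\|(L+g_u(u))y_\delta-C_{p,\alpha}\partial_t^{p+1}u\big\|_Y\le\delta .$$

Then $\|y_\delta-u_1\|\le C\delta$. The function $v=u+\tau^{p+1-\alpha}y_\delta$ has the exact boundary values. By (4) and dominated convergence, its residual satisfies

$$\tau^{-(p+1-\alpha)}\bar\varphi\to(L+g_u(u))y_\delta-C_{p,\alpha}\partial_t^{p+1}u\qquad\text{in }L^2(Q).$$

The other terms in $\varepsilon$ are $o(\tau^{p+1-\alpha})$, since $s>p+2$. For small $\tau$ we thus have $\varepsilon\le2\delta\tau^{p+1-\alpha}$ and $\|v\|_{\mathcal H}\le\|u\|_{\mathcal H}+1$. Lemma 8 applies with constants independent of $\delta$ and gives

$$\limsup_{\tau\to0}\big\|\tau^{-(p+1-\alpha)}(U_\infty-u)-u_1\big\|\le C\delta .$$

Let $\delta\to0$. ∎

### D.4. Proof of Theorem 3

Take $v=\chi_1(t/\tau)u$, where $\chi_1$ is smooth, vanishes near $0$ and equals $1$ on $[\frac12,\infty)$. Then $\|u-v\|\le C\tau^{\alpha+1/2}$. Direct differentiation, interpolation and (9) give $\|v\|_{\mathcal H}\le C\tau^{\alpha+1/2-s}$.

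Since $v=u$ near $t_1,\dots,t_N$, we have $\varphi_n=\partial_t^\alpha(H_pv-u)(\cdot,t_n)$. On $(t_{j-1},t_j)$,

$$|u-H_pv|\le C\tau^{\alpha-1}j^{\alpha-p-1}(t_j-t).$$

For $j\ge2$ this follows from the interpolation remainder. For $j=1$ it holds because the difference is $O(\tau^\alpha)$, vanishes at $t_1$ and has derivative $O(\tau^{\alpha-1})$ on $[\tau/2,\tau]$. Integrating by parts as in (3) gives

$$|\varphi_n|\le C\sum_{j\le n}j^{\alpha-p-1}(1+n-j)^{-1-\alpha}.$$

The right side is summable in $n$, and the same bound holds for each spatial derivative. Hence $\varepsilon\le C\tau^{1/2}$, and Lemma 8 completes the proof. ∎

## References

[1] M. Stynes, E. O'Riordan, J. L. Gracia, Error analysis of a finite difference method on graded meshes for a time-fractional diffusion equation, SIAM J. Numer. Anal. 55 (2017).

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019).

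[3] G. Pang, L. Lu, G. E. Karniadakis, fPINNs: Fractional physics-informed neural networks, SIAM J. Sci. Comput. 41 (2019).

[4] J. Hou, Z. Ma, S. Ying, Y. Li, HNS: An efficient Hermite neural solver for solving time-fractional partial differential equations, arXiv:2310.04789.

[5] B. Jin, Q. Rao, Z. Zhou, Convergence analysis of physics-informed neural networks for subdiffusion, arXiv:2611.17759.

[6] Y. Gao, Y. Gu, M. Ng, Gradient descent finds the global optima of two-layer physics-informed neural networks, ICML (2023).

[7] Z. Lyu, Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints, arXiv:2610.04357.

[8] J. Nießen, J. Müller, Non-asymptotic analysis of projected gradient descent for physics-informed neural networks, arXiv:2505.07311.

[9] J. Sirignano, K. Spiliopoulos, S. Cohen, Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, arXiv:2607.24726.

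[10] R. Schaback, All well-posed problems have uniformly stable and convergent discretizations, Numer. Math. 132 (2016).

[11] Y. Chen, B. Hosseini, H. Owhadi, A. M. Stuart, Solving and learning nonlinear PDEs with Gaussian processes, J. Comput. Phys. 447 (2021).

[12] X. Liu, T. Mao, J. Xu, Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks, arXiv:2505.00351.

[13] N. Doumèche, G. Biau, C. Boyer, On the convergence of PINNs, arXiv:2305.01240.

[14] A. Langer, The ill-posed foundations of physics-informed neural networks and their finite-difference variants, arXiv:2601.07017.

[15] S. Oymak, M. Soltanolkotabi, Overparameterized nonlinear learning: Gradient descent takes the shortest path?, ICML (2019).

[16] M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72 (1995).

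[17] F. J. Narcowich, J. D. Ward, H. Wendland, Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions, Constr. Approx. 24 (2006).

[18] L. Chizat, E. Oyallon, F. Bach, On lazy training in differentiable programming, NeurIPS (2019).

[19] R. Gorenflo, Y. Luchko, M. Yamamoto, Time-fractional diffusion equation in the fractional Sobolev spaces, Fract. Calc. Appl. Anal. 18 (2015).

[20] M. E. Taylor, Pseudodifferential Operators and Nonlinear PDE, Birkhäuser, 1991.
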